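\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{exam}{Example}

\begin{document}
\begin{frontmatter}
\title{Pure Gaussian states from uncoupled oscillators and one dissipative channel: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ma, Petersen and Woolley determined the zero-mean pure Gaussian states that can be generated by uncoupled harmonic oscillators, with arbitrary real frequencies, and one linear dissipative channel. We give a short proof of their theorem that starts from the Lyapunov equation and uses only elementary linear algebra. The positive square root of twice the target covariance matrix defines coordinates in which the target is the vacuum. If the target is stationary, this change of coordinates leaves the oscillator Hamiltonian unchanged. A stabilizing channel then exists exactly when the frequencies are distinct, and it is given by an explicit formula.
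\end{abstract}

\begin{keyword}
Linear quantum system \sep Covariance assignment \sep Pure Gaussian state \sep Reservoir engineering \sep Matrix square root.
\end{keyword}
\end{frontmatter}

\section{Introduction}
In covariance assignment, one designs a stable stochastic system whose stationary covariance matrix takes a prescribed value~\cite{HS87}. For linear quantum systems, this offers a way of preparing pure Gaussian states by dissipation. Koga and Yamamoto~\cite{KY12,Y12} showed that every such state can be prepared in this way, and they parametrized the Hamiltonians and couplings that do so. Ma, Petersen and Woolley~\cite{MPW17} asked which states remain available when the oscillators do not interact and share a single dissipative channel. Their main result~\cite[Theorem~1]{MPW17} identifies these states as certain products of one-mode and two-mode states.

The proof in~\cite{MPW17} begins with the Koga--Yamamoto parametrization, in which stability is a rank condition on a matrix that depends on the target state and need not be normal. Five further lemmas and a case analysis decide when this condition can be met. They draw on minimal polynomials, Sylvester's equation, companion matrices and the Hautus test. The subsequent papers~\cite{MWPY16,MWPY17} apply the same method to interacting oscillators with a local reservoir.

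A different line of work treats a lattice with a squeezed reservoir at one site by passing to modes in which the target is the vacuum. Yanay and Clerk~\cite{YC18} use the invariance of the Hamiltonian under two-mode squeezing of opposite frequencies, and note that degenerate frequencies produce undamped modes. Zippilli and Vitali~\cite{ZV21} obtain necessary and sufficient conditions for that model. They use the Bloch--Messiah decomposition and a lemma stating that a passive Hamiltonian which stays passive under single-mode squeezers is unchanged by them. These two papers are the closest in method to the present one. In both, however, the coupling acts on one mode and all modes are equally squeezed, whereas~\cite{MPW17} allows any linear coupling and unequal squeezing.

In this paper, we prove the full theorem of~\cite{MPW17} by a reduction to the vacuum. The simplification comes from choosing $S=(2V)^{1/2}$ as the change of coordinates, where $V$ is the target covariance matrix. Stationarity forces the generator of the free oscillations to commute with $V$. It therefore commutes with $S$, and the target state disappears from the stability problem. What remains is the requirement that the frequencies be distinct. Neither the Koga--Yamamoto parametrization nor any lemma of~\cite{MPW17} is used, and no symplectic normal form or controllability theory is needed. Beyond basic linear algebra, we use one fact: a positive definite matrix has a unique positive definite square root, which is a polynomial in that matrix.

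Section~\ref{sec:prelim} recalls the model, and Section~\ref{sec:constraints} states the constraints. Section~\ref{sec:char} contains the whole proof. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} summarizes the argument.

\textit{Notation.} The transpose, entrywise conjugate and conjugate transpose of a matrix $A$ are $A^{\top}$, $\bar{A}$ and $A^{\dagger}$. Real and imaginary parts are taken entrywise. We write $A>0$ when $A$ is real, symmetric and positive definite, and $\diag[A_1,\dots,A_n]$ for a block diagonal matrix. The vector $\mathbf{1}\in\mathbb{R}^{N}$ has all entries equal to one.

\section{Preliminaries}\label{sec:prelim}
We use the setting of~\cite{MPW17}. The quadratures of $N$ modes, with $[\hat q_j,\hat p_k]=i\delta_{jk}$, form the vector $\hat x=[\hat q_1\,\cdots\,\hat q_N\;\hat p_1\,\cdots\,\hat p_N]^{\top}$. A linear quantum system driven by $K$ vacuum fields is specified by a Hamiltonian $\hat H=\frac12\hat x^{\top}G\hat x$, where $G$ is real and symmetric, and a coupling vector $\hat L=C\hat x$, where $C\in\mathbb{C}^{K\times 2N}$. Its drift and diffusion matrices are~\cite{KY12}
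\begin{equation}\label{eq:AD}
\mathcal{A}=\Sigma\bigl(G+\im(C^{\dagger}C)\bigr),\qquad
\mathcal{D}=\Sigma\re(C^{\dagger}C)\Sigma^{\top},\qquad
\Sigma\triangleq\begin{bmatrix}0&I_N\\-I_N&0\end{bmatrix}.
\end{equation}
The matrix $\mathcal{D}$ is written as $\frac12\mathcal{B}\mathcal{B}^{\dagger}$ in~\cite{MPW17}. Note that $\Sigma^{\top}=\Sigma^{-1}=-\Sigma$.

All states in this paper have zero mean. The covariance matrices of pure Gaussian states are the positive definite matrices
\begin{equation}\label{eq:V}
V=\frac12\begin{bmatrix}Y^{-1}&Y^{-1}X\\XY^{-1}&XY^{-1}X+Y\end{bmatrix},
\qquad X=X^{\top}\in\mathbb{R}^{N\times N},\quad Y>0,
\end{equation}
and $Z\triangleq X+iY$ is called the Gaussian graph matrix of the state~\cite{MFL11}. The vacuum has $V=\frac12I_{2N}$.

\begin{definition}
The system \emph{generates} the state~\eqref{eq:V} if $\mathcal{A}$ is Hurwitz, meaning that its eigenvalues lie in the open left half-plane, and
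\begin{equation}\label{eq:lyap}
\mathcal{A}V+V\mathcal{A}^{\top}+\mathcal{D}=0.
\end{equation}
\end{definition}

\section{Constraints}\label{sec:constraints}
The systems studied in~\cite{MPW17} are those with the following two properties.
\begin{itemize}
\item[(C1)] The oscillators are uncoupled: $\hat H=\sum_{j=1}^{N}\frac{\omega_j}{2}(\hat q_j^2+\hat p_j^2)$ for some real frequencies $\omega_1,\dots,\omega_N$.
\item[(C2)] There is one dissipative channel: $K=1$.
\end{itemize}
Frequencies may be zero or negative, and the row vector $C$ is unrestricted. Under (C1) we have $G=\diag[R,R]$ with $R\triangleq\diag[\omega_1,\dots,\omega_N]$. The free oscillations are generated by
\[
J\triangleq\Sigma G=\begin{bmatrix}0&R\\-R&0\end{bmatrix},
\]
which is skew-symmetric and commutes with $\Sigma$.

\section{Characterization}\label{sec:char}
Throughout this section, $V$ and $Z$ describe a fixed pure Gaussian state, and $S\triangleq(2V)^{1/2}>0$. We first record two facts that do not involve the dissipation. The first is the standard observation that $S$ is symplectic; see, e.g.,~\cite{ADMS95}.

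\begin{lem}\label{lem:state}
(i) $S^{-1}\Sigma=\Sigma S$. (ii) $JV=VJ$ if and only if $ZRZ=-R$.
\end{lem}

\begin{proof}
Let $T=\left[\begin{smallmatrix}I_N\\Z\end{smallmatrix}\right]$. By~\eqref{eq:V},
\[
2V\Sigma T=2V\begin{bmatrix}Z\\-I_N\end{bmatrix}
=\begin{bmatrix}Y^{-1}(Z-X)\\XY^{-1}(Z-X)-Y\end{bmatrix}=iT.
\]
Since $2V\Sigma$ is real and $T$ has rank $N$, the ranges of $T$ and $\bar T$ are the eigenspaces of $2V\Sigma$ for $i$ and $-i$, and together they span $\mathbb{C}^{2N}$.

(i) It follows that $(S^2\Sigma)^2=-I_{2N}$, that is, $(\Sigma S\Sigma^{\top})^2=S^{-2}$. Taking positive definite square roots gives $\Sigma S\Sigma^{\top}=S^{-1}$.

(ii) The matrix $J$ commutes with $V$ if and only if it commutes with $2V\Sigma$, that is, preserves both eigenspaces. As $J$ is real, this holds if and only if the columns of $JT=\left[\begin{smallmatrix}RZ\\-R\end{smallmatrix}\right]$ lie in the range of $T$, which means that $-R=ZRZ$.
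\end{proof}

The next lemma solves the generation problem for a given Hamiltonian.

\begin{lem}\label{lem:criterion}
Fix a Hamiltonian satisfying (C1). There is a $C\in\mathbb{C}^{1\times2N}$ for which the system generates the state if and only if
\begin{equation}\label{eq:criterion}
ZRZ=-R\qquad\text{and}\qquad\omega_1,\dots,\omega_N\ \text{are distinct}.
\end{equation}
When~\eqref{eq:criterion} holds, one may take
\begin{equation}\label{eq:coupling}
C=[\,\mathbf{1}^{\top}\;\;i\mathbf{1}^{\top}]\,(2V)^{-1/2}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Stationarity.} Write $CS=(u+iv)^{\top}$ with $u,v\in\mathbb{R}^{2N}$; choosing $C$ amounts to choosing $u$ and $v$. Then $SC^{\dagger}CS=uu^{\top}+vv^{\top}+i(uv^{\top}-vu^{\top})$. By~\eqref{eq:AD} and Lemma~\ref{lem:state}(i),
\[
\mathcal{A}_0\triangleq S^{-1}\mathcal{A}S=S^{-1}JS+\Sigma(uv^{\top}-vu^{\top}),
\]
and~\eqref{eq:lyap}, multiplied by $S^{-1}$ on the left and on the right, becomes
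\begin{equation}\label{eq:vacuum}
\tfrac12(\mathcal{A}_0+\mathcal{A}_0^{\top})+\Sigma(uu^{\top}+vv^{\top})\Sigma^{\top}=0.
\end{equation}
Since $\tr J=0$, the left-hand side has trace
\[
2v^{\top}\Sigma u+\|u\|^2+\|v\|^2=\|v+\Sigma u\|^2.
\]
Hence~\eqref{eq:vacuum} forces $v=-\Sigma u$. For this $v$ we have $\Sigma u=-v$ and $\Sigma v=u$, so the last term in~\eqref{eq:vacuum} equals $uu^{\top}+vv^{\top}$, and
\begin{equation}\label{eq:A0}
\mathcal{A}_0=S^{-1}JS-(uu^{\top}+vv^{\top}).
\end{equation}
Equation~\eqref{eq:vacuum} thus reduces to $S^{-1}JS=SJS^{-1}$, that is, to $JV=VJ$. We conclude that~\eqref{eq:lyap} holds if and only if $v=-\Sigma u$ and $JV=VJ$. The vector $u$ is free, and by Lemma~\ref{lem:state}(ii) the second condition is $ZRZ=-R$.

\emph{Stability.} Assume these two conditions. Since $S$ is a polynomial in $V$, it commutes with $J$, so $S^{-1}JS=J$ in~\eqref{eq:A0}. Identify $\left[\begin{smallmatrix}q\\p\end{smallmatrix}\right]\in\mathbb{R}^{2N}$ with $w=q+ip\in\mathbb{C}^{N}$, so that $\Sigma$ acts as $-i$ and $J$ acts as $-iR$. If $u$ corresponds to $c\in\mathbb{C}^{N}$, then $v$ corresponds to $ic$, and $uu^{\top}+vv^{\top}$ sends $w$ to $c\re(c^{\dagger}w)+ic\im(c^{\dagger}w)=cc^{\dagger}w$. The equation $\dot x=\mathcal{A}_0x$ is therefore
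\begin{equation}\label{eq:M}
\dot w=Mw,\qquad M\triangleq-iR-cc^{\dagger},
\end{equation}
and $\mathcal{A}$ is Hurwitz if and only if $M$ is.

Suppose that $\omega_j=\omega_k$ with $j\neq k$. For any $c$, some $w\neq0$ supported on these two coordinates satisfies $c^{\dagger}w=0$. Then $Mw=-i\omega_jw$, so $M$ is not Hurwitz.

Suppose instead that the frequencies are distinct, and take $c=\mathbf{1}$, which is the choice~\eqref{eq:coupling}. If $Mw=\lambda w$ with $\|w\|=1$, then $\re\lambda=\re(w^{\dagger}Mw)=-|\mathbf{1}^{\top}w|^2$. If $\mathbf{1}^{\top}w$ were zero, $w$ would be an eigenvector of $R$. It would then have exactly one nonzero entry, contradicting $\mathbf{1}^{\top}w=0$. Hence $M$ is Hurwitz.
\end{proof}

We can now derive the main theorem. Its statement uses the following sets from~\cite{MPW17}:
\begin{align*}
\Lambda&\triangleq\{z\in\mathbb{C}\mid\im z>0\},\qquad
\Pi\triangleq\{\diag[z,i]\mid z\in\Lambda\},\\
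\Xi&\triangleq\bigl\{\mathcal{Z}=\mathcal{Z}^{\top}\in\mathbb{C}^{2\times2}\bigm|\im\mathcal{Z}>0,\ (\diag[1,-1]\mathcal{Z})^2=-I_2\bigr\}.
\end{align*}
The equation defining $\Xi$ is equivalent to $\mathcal{Z}\diag[1,-1]\mathcal{Z}=-\diag[1,-1]$.

\begin{thm}[Ma, Petersen and Woolley~\cite{MPW17}]\label{thm:main}
Let $Z$ be the Gaussian graph matrix of a zero-mean pure Gaussian state of $N$ modes, and let $m=\lfloor\frac{N+1}{2}\rfloor$. Some linear quantum system satisfying (C1) and (C2) generates this state if and only if
\begin{equation}\label{eq:blocks}
Z=\mathcal{P}^{\top}\diag[\tilde Z_1,\dots,\tilde Z_m]\,\mathcal{P}
\end{equation}
for a permutation matrix $\mathcal{P}$ and blocks $\tilde Z_1\in\Lambda\cup\Pi\cup\Xi$ and $\tilde Z_2,\dots,\tilde Z_m\in\Xi$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:criterion}, we must show that~\eqref{eq:blocks} holds if and only if some real diagonal $R$ satisfies~\eqref{eq:criterion}.

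\emph{Necessity.} From $ZRZ=-R$ we get $ZR^2=-ZRZRZ=R^2Z$, so $Z_{jk}=0$ unless $|\omega_j|=|\omega_k|$. Grouping the modes by $|\omega_j|$ therefore makes $Z$ block diagonal. Each block is symmetric with positive definite imaginary part, and $ZRZ=-R$ holds block by block. Since the frequencies are distinct, each group is one of the following:
\begin{itemize}
\item one mode of frequency $0$, with block in $\Lambda$ (there is at most one such group);
\item one mode of nonzero frequency, whose block satisfies $z^2=-1$ and so equals $i$;
\item two modes of frequencies $\omega$ and $-\omega$, where $\omega\neq0$, with block in $\Xi$.
\end{itemize}
Combine the blocks of the second kind in pairs, using $iI_2\in\Xi$. At most one of them and the block of the first kind are left over. If anything is left over, it forms an element of $\Lambda\cup\Pi$, which we place first. This gives~\eqref{eq:blocks}.

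\emph{Sufficiency.} For $j\geq2$, give the modes of $\tilde Z_j$ the frequencies $(j,-j)$. Give the modes of $\tilde Z_1$ the frequencies $0$, $(0,1)$ or $(1,-1)$, according as $\tilde Z_1$ is taken from $\Lambda$, $\Pi$ or $\Xi$. These frequencies are distinct, and $ZRZ=-R$ holds block by block.
\end{proof}

\begin{rmk}
Several steps above have known sources. The stationarity argument in Lemma~\ref{lem:criterion} adapts the sum-of-squares argument of~\cite[Theorem~1]{KY12}, where an unspecified symplectic factor of $2V$ is used. The invariant subspace argument in Lemma~\ref{lem:state}(ii) also has a counterpart in~\cite{KY12}. The eigenvector argument for~\eqref{eq:M} is standard for passive systems~\cite{GY16,GZ15}. The final regrouping, the choice of frequencies and the identity $ZR^2=R^2Z$ come from~\cite{MPW17}, whose authors acknowledge a MathOverflow discussion for the identity. What we add is the use of the positive square root, which gives $S^{-1}JS=J$ and hence the criterion~\eqref{eq:criterion} and the formula~\eqref{eq:coupling}.
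\end{rmk}

\begin{rmk}
The explicit description of $\Xi$ in~\cite[Theorem~2]{MPW17} is not needed above, but it also has a brief proof. It states that $\Xi$ consists of the matrices $\left[\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right]$ with $b^2=a^2+1$ and $\im a>0$. For $\mathcal{Z}=\left[\begin{smallmatrix}a&b\\b&d\end{smallmatrix}\right]$, the equation defining $\Xi$ reads $a^2=d^2=b^2-1$ and $b(a-d)=0$. If $\mathcal{Z}\in\Xi$, then $a,d\in\Lambda$, so $a=d$. Conversely, if $a=d\in\Lambda$ and $b^2=a^2+1$, then the equation holds and $a-b=-1/(a+b)$. The eigenvalues $\im(a\pm b)$ of $\im\mathcal{Z}$ thus have the same sign and a positive sum, so $\im\mathcal{Z}>0$.
\end{rmk}

\section{Example}\label{sec:example}
\begin{exam}
Let $W=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\alpha\in\mathbb{R}$. The two-mode squeezed state with parameter $\alpha$ has $Z=ie^{-2\alpha W}$ and $2V=\diag[e^{2\alpha W},e^{-2\alpha W}]$. The matrix $R=\diag[1,-1]$ anticommutes with $W$, so~\eqref{eq:criterion} holds. Since $\mathbf{1}^{\top}W=\mathbf{1}^{\top}$, formula~\eqref{eq:coupling} gives
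\[
\hat L=e^{-\alpha}(\hat q_1+\hat q_2)+ie^{\alpha}(\hat p_1+\hat p_2).
\]
Up to a factor $\sqrt2$, this is the coupling operator of~\cite[Example~2]{MPW17}, obtained here without a rank test. The matrix in~\eqref{eq:M} is
\[
M=\begin{bmatrix}-1-i&-1\\-1&-1+i\end{bmatrix},
\]
with characteristic polynomial $(s+1)^2$. Hence every eigenvalue of $\mathcal{A}$ equals $-1$, for every value of $\alpha$.
\end{exam}

\section{Conclusion}\label{sec:conclusion}
We have proved the theorem of Ma, Petersen and Woolley directly from the Lyapunov equation. For uncoupled oscillators with one linear channel, the positive square root of $2V$ turns the generation of a stationary pure Gaussian state into the cooling of the same oscillators to the vacuum. One channel can achieve this exactly when the frequencies are distinct. Stationarity allows correlations only between modes whose frequencies have the same absolute value, so each mode is correlated with at most one other mode.

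\end{document}
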